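\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Which moments of an exchangeable sequence can be heard in the spectrum of a band matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric $N\times N$ band matrix of bandwidth $w_N\to\infty$ is filled with the terms of an infinite exchangeable sequence with finite moments. We ask which limiting empirical moments of the sequence can be recovered from the eigenvalues of this one matrix. List the central moments in the order $4,3,6,5,8,7,\ldots$. We show that the $j$-th of them can be estimated consistently if $w_N^j=o(N)$. This holds for strict, periodic and block band matrices and for arbitrary means. For block band matrices, with the diagonal normalised as in the GOE, we prove that the condition is also necessary, whatever measurable estimator is used. For strict and periodic band matrices necessity remains open. The key to necessity is a total variation comparison between the whole spectrum of a Gaussian block band matrix and that of a non-Gaussian one. It applies to a class of nearly Gaussian entry distributions and has the optimal bandwidth threshold for any number of matching moments.
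\end{abstract}

\section{Introduction}

The objects of this paper are real symmetric $N\times N$ random matrices
\begin{equation}\label{eq:X}
X_N(i,j)=A_N(i,j)\,\xi_{ij}\,.
\end{equation}
Here $A_N$ is a deterministic band pattern, and the $\xi_{ij}=\xi_{ji}$, $i\le j$, are distinct members of an infinite exchangeable sequence $(\xi_n)_n$ of real random variables. All moments of $\xi_1$ are assumed finite. We write $\lambda(X_N)\in\IR^N$ for the ordered vector of eigenvalues.

\begin{definition}\label{def:patterns}
Let $b_N\le N-1$ be positive integers with $b_N\to\infty$.
\begin{itemize}
\item[a)] The \emph{strict pattern} $B_N$ has entry $1$ where $|i-j|\le b_N$ and $0$ elsewhere. The \emph{periodic pattern} $P_N$ is defined likewise, using the distance on $\mathbb Z/N\mathbb Z$. Their \emph{bandwidth} is $w_N=\min(N,2b_N+1)$.
\item[b)] Suppose $N=Lb_N$ with an integer $L\ge3$, and cut $\mathbb Z/N\mathbb Z$ into $L$ intervals of length $b_N$. The \emph{block pattern} $Q_N$ has diagonal entries $\sqrt2$. For $i\ne j$ its entry is $1$ if $i,j$ lie in the same or in neighbouring intervals, and $0$ otherwise. Its bandwidth is $w_N=3b_N$. In this case $N$ runs through an infinite set of admissible sizes.
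\end{itemize}
\end{definition}

The patterns in a) give the de Finetti band ensembles of Kirsch and Kriecherbauer \cite{KK}. The pattern in b) is the usual block version, with the diagonal normalised as in the GOE.

By the theorem of de Finetti and Hewitt--Savage \cite{HS} there is a random probability measure $\Lambda$, conditionally on which the $\xi_n$ are i.i.d.\ with law $\Lambda$. For a law $\rho$ denote by $m$ its mean, by $c_s=\int(x-m)^s\,d\rho$ its central moments, and by $v=c_2$ its variance. The corresponding quantities for $\Lambda$ are random variables $M$, $M_s$ and $V$. They are the almost sure limits of the empirical mean and central moments of $(\xi_n)_n$.

The following is shown in \cite{KK} for periodic patterns, and for strict patterns with $b_N/N\to0$ or $1$. The eigenvalue distribution of $X_N/\sqrt{w_N}$ converges to the semicircle of variance $V$, and $\|X_N\|_{op}/w_N\to|M|$ if $w_N$ grows at least like a power of $N$. No other feature of $\Lambda$ enters these limits. Do the eigenvalues know more about $\Lambda$? We borrow our terminology from Kac \cite{Kac}.

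\begin{definition}\label{def:audible}
Fix a sequence of patterns. We call $M_r$ \emph{audible} if there are Borel functions $T_N:\IR^N\to\IR$ such that $T_N(\lambda(X_N))\to M_r$ in probability for every exchangeable sequence with finite moments.
\end{definition}

We add three comments. First, the listener knows the pattern and is given the exact eigenvalues of a single matrix. Secondly, $T_N$ need have no regularity, so it may exploit eigenvalue spacings on any scale. Thirdly, by conditioning on $\Lambda$ and dominated convergence, audibility is equivalent to
\begin{equation}\label{eq:iid}
T_N(\lambda(X_N))\to c_r(\rho)\quad\text{in $\IP_\rho$-probability for every $\rho$ with finite moments,}
\end{equation}
where under $\IP_\rho$ the $\xi_{ij}$, $i\le j$, are i.i.d.\ with law $\rho$. The mean of $\rho$ is arbitrary.

Let us describe earlier work. It is classical that the fourth cumulant of the entries appears in the corrections to the semicircle law and in the fluctuations of linear statistics, see \cite{KKP} and, for band matrices, \cite{AZ,Sh}. In the opposite direction, universality theorems say that particular statistics forget the entry distribution. Examples are the four moment theorem \cite{TV} and, for $w_N\ge N^{1/2+\eps}$, bulk universality for band matrices \cite{YY,ER}. For narrower block bands, localisation is proved in \cite{Dr} and, for Gaussian entries, Poisson statistics in \cite{FZ}. The leading eigenvalues of non-centred Bernoulli band matrices are analysed in \cite{CL}. Results on particular statistics cannot show that a moment is inaudible. We know of no earlier work on the question above, nor of a total variation comparison for the whole spectrum of band matrices with $w_N=o(N)$.

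We now outline the paper and its results. Define the \emph{level} of $s\ge1$ by
\begin{equation}\label{eq:level}
\ell(s):=\begin{cases}s-3&\text{if $s$ is even,}\\ s-1&\text{if $s$ is odd.}\end{cases}
\end{equation}
Thus $s=4,3,6,5,8,7,\ldots$ have levels $1,2,3,4,5,6,\ldots$. In Section~\ref{sec:audible} we prove, for all three patterns and $r\ge3$, that $M_r$ is audible if
\begin{equation}\label{eq:threshold}
w_N^{\ell(r)}/N\to0
\end{equation}
(Theorem~\ref{thm:audible}). So one hears the fourth moment for $w_N\ll N$, the third for $w_N\ll N^{1/2}$, the sixth for $w_N\ll N^{1/3}$, and so on. For centred entries the method of moments suffices. A non-zero mean creates outliers that dominate the traces of high powers, and we then work with resolvents.

Section~\ref{sec:inaudible} contains our main result, Theorem~\ref{thm:main}: \emph{for the block pattern, $M_r$ is audible if and only if \eqref{eq:threshold} holds}. For instance, at $w_N\asymp N^{0.3}$ the sixth central moment can be recovered from the eigenvalues and the fifth cannot. Necessity rests on Theorem~\ref{thm:comparison}, which compares the joint law of all eigenvalues, for nearly Gaussian entries in the sense of Definition~\ref{def:near}, with the Gaussian one. Its proof uses the rotational symmetry of the blocks. We do not prove necessity for strict or periodic patterns (see Remark~\ref{rem:open}).

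Averaging over rotations and bounding the second moment of a likelihood ratio is a known route to limitations of spectral methods, see \cite{MRZ}. The low-degree part of such second moments is studied by Weingarten calculus in \cite{KMW}. We must control all degrees, for several matrices rotated simultaneously. This is done in the Appendix.

The Efron--Stein inequality, Gaussian concentration and the Gaussian Poincar\'e inequality are used freely, see \cite{BLM}. We mostly drop the index $N$.

\section{Audible moments}\label{sec:audible}

This section is devoted to the following theorem. We first treat centred entries. Then we collect estimates on the resolvent for positive mean, and complete the proof in the third subsection.

\begin{theorem}\label{thm:audible}
Let the pattern be strict, periodic or block, with $w_N\to\infty$, and let $r\ge3$. If $w_N^{\ell(r)}/N\to0$, then $M_r$ is audible.
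\end{theorem}

We assume its hypotheses throughout the section. In particular $w=o(N)$, and $w^2=o(N)$ unless $r=4$. Let $a\in\{1,\sqrt2\}$ be the diagonal entry of $A$, and put
\[
\delta_s:=w^{-(\ell(s)+1)/2}=\begin{cases}w^{1-s/2}&s\text{ even,}\\ w^{-s/2}&s\text{ odd,}\end{cases}
\qquad \eta:=\big(w^{\ell(r)}/N\big)^{1/4}\to0\,.
\]
We shall see that $c_s$ moves normalised linear statistics by about $\delta_s$, while their fluctuations are at most of order
\begin{equation}\label{eq:noise}
(Nw)^{-1/2}=\eta^2\delta_r\,.
\end{equation}
Since $\tr X/(aN)$ has mean $m$ and variance $v/N$, comparing it with $\pm N^{-1/4}$ decides between $m=0$, $m>0$ and $m<0$ with probability tending to one. The last two cases are exchanged by $X\mapsto-X$. It therefore suffices to achieve \eqref{eq:iid} separately for $m=0$ and for $m>0$.

\subsection{Warm up: Centred entries}

\begin{lemma}\label{lem:centred}
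Let $m=0$, $s\ge2$ and $t_s:=N^{-1}\tr(X/\sqrt w)^s$. Then $\IV(t_s)=O((Nw)^{-1})$ and
\[
\IE(t_s)=k_sc_s+p_s(c_2,\ldots,c_{s-1})\,,
\]
where the number $k_s\asymp\delta_s$ and the polynomial $p_s$, of degree at most $s$, depend only on the pattern. Every monomial of $p_s$ containing $c_u$ has coefficient $O(\delta_u)$.
\end{lemma}

\begin{proof}
Expand the trace in closed walks. Only walks whose edge multiplicities $s_1,\ldots,s_k$ are all at least $2$ contribute to the mean. Walks of a given shape with $\nu$ vertices contribute a coefficient $O(w^{\nu-1-s/2})$. We have $\nu-1\le k$. If some $s_i$ is odd, the graph is not a tree and $\nu-1\le k-1$. As $s/2-k=\sum_i(s_i-2)/2$, the coefficient is $O(\delta_{s_i})$ for each $i$. The moment $c_s$ comes from walks on a single edge, which must be a loop if $s$ is odd. Hence $k_s\asymp\delta_s$.

A pair of walks contributes to the variance only if the walks share an edge and each edge is used at least twice in total. Their union is then connected and has at most $s$ edges. It cannot be a tree with $s$ edges, because a shared edge would be used at least four times. So it has at most $s$ vertices, and there are $O(Nw^{s-1})$ such pairs (cf.\ \cite[Appendix A.1]{KK}).
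\end{proof}

Put $K=\log(1/\eta)$. For $s=2,\ldots,r$ let $\hat c_s$ be the point of $[-K,K]$ nearest to $(t_s-p_s(\hat c_2,\ldots,\hat c_{s-1}))/k_s$. For large $N$ the numbers $c_2,\ldots,c_r$ lie in $[-K,K]$, and Lemma~\ref{lem:centred} gives
\[
\delta_s|\hat c_s-c_s|\le C|t_s-\IE t_s|+CK^s\sum_{u<s}\delta_u|\hat c_u-c_u|\,.
\]
By induction and \eqref{eq:noise}, $\IE|\hat c_r-c_r|\le CK^{r^2}\eta^2\to0$. This settles the case $m=0$.

\subsection{The resolvent for positive mean}

Fix an integer $K$ and let $\cK$ be the set of laws with
\[
1/K\le m\le K\,,\qquad \int|x-m|^{r+50}\,d\rho\le K\,.
\]
All constants and error terms below are uniform on $\cK$. Write $x_{ij}=\xi_{ij}-m$ and $X/\sqrt w=H+mA/\sqrt w$. For $z\in\mathcal Z:=\{\mathrm i,2\mathrm i,\ldots,(r+1)\mathrm i\}$ let
\[
G=(z-X/\sqrt w)^{-1}\,,\qquad D=\operatorname{diag}(G_{11},\ldots,G_{NN})\,.
\]
Note that $\|G\|_{op}\le1$. Let $g=g_v(z)$ be the root of $vg^2-zg+1=0$ with $\operatorname{Im}g<0$. We use the normalised trace $\tau=N^{-1}\tr$ and the norms $\|T\|_p=(\tau|T|^p)^{1/p}$.

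\begin{lemma}\label{lem:resolvent}
Let $p\ge0$ be an integer. Put $\kappa=-2\mathrm i/\pi$ for strict and periodic patterns, and $\kappa=\sqrt2-1$ for the block pattern.
\begin{itemize}
\item[a)] $N^{-1}\sum_i\IE|G_{ii}-g|+N^{-1}\sum_{i\ne j}A_{ij}\,\IE|G_{ij}|^3\to0$.
\item[b)] $|\tau(D^pGD^pA)|\le Cw^{1/4}$.
\item[c)] If $w^2=o(N)$, then $\IE\,\tau(D^pGD^pA)=\kappa g^{2p+1}+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: The patterns.} The eigenvalues of $P_N$ are $\mu(k\pi/N)$, $0\le k<N$, where $\mu(\omega)=\sin(w\omega)/\sin\omega$. We have $\mu(\pi-\omega)=\mu(\omega)$, and $|\mu(k\pi/N)|\le\min(w,N/(2k))$ for $k\le N/2$. The matrix $Q_N-(\sqrt2-1)I$ has rank at most $3N/w$ and norm $w$. For both patterns it follows that
\begin{equation}\label{eq:Anorms}
\|A\|_1\le C\log w\,,\quad \|A\|_{4/3}\le Cw^{1/4}\,,\quad \big\|\min(|A|,\sqrt w)\big\|_2\le Cw^{1/4}\,,
\end{equation}
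where the minimum is defined by spectral calculus. The second bound also holds for $B_N$, which is a principal submatrix of a periodic pattern of size $2N$. This proves b). In Steps 2--4 the pattern is periodic or block.

\emph{Step 2: Concentration.} Truncate the $x_{ij}$ at $w^{1/20}$ and recentre them. This changes $v$ by $O(w^{-2})$. It changes $H$, hence $G$ and $D$, by $O(w^{-1})$ in $\IE\|\cdot\|_2$. Since $\|A\|_2\le C\sqrt w$, statements a) and c) are unaffected. We may thus assume $|H_{ij}|\le Cw^{-9/20}$.

If resampling $x_{ij}$ adds the matrix $U$ to $H$, the new resolvent is $G'=G+GUG+GUG'UG$. So $Z=G_{kl}-\IE G_{kl}$ changes by at most
\[
Cw^{-9/20}\big(|G_{ki}G_{jl}|+|G_{kj}G_{il}|\big)+Cw^{-9/10}\big(|G_{ki}|+|G_{kj}|\big)\,.
\]
The squares of these bounds, summed over the band, give at most $Cw^{-4/5}$, deterministically. The Efron--Stein inequality yields $\IE|Z|^2\le Cw^{-4/5}$. Applied to $|Z|^2$, and using the symmetry between a variable and its resampled copy, it yields $\IV(|Z|^2)\le Cw^{-4/5}\IE|Z|^2$. Hence
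\begin{equation}\label{eq:L4}
\big(\IE|G_{kl}-\IE G_{kl}|^4\big)^{1/4}\le Cw^{-2/5}\,.
\end{equation}

\emph{Step 3: The expected resolvent.} By the symmetry of the pattern, $g_N:=\IE G_{ii}$ does not depend on $i$. Let $E_{ik}$ be the matrix with entry $1$ at $(i,k)$ and $(k,i)$ and $0$ elsewhere. Expansion in $H_{ik}$ gives, in operator norm,
\[
\IE(H_{ik}G)=\IE(H_{ik}^2)\,\IE(GE_{ik}G)+O(w^{-3/2})\,.
\]
Up to $O(w^{-1/2})$ in Euclidean norm, row $i$ of $\IE(HG)$ therefore equals
\[
\frac vw\sum_{k\ne i}A_{ik}\,\IE\big(G_{kk}G_{i\,\cdot}+G_{ki}G_{k\,\cdot}\big)\,.
\]
The second summand contributes $O(1/w)$. By \eqref{eq:L4}, the matrix $\mathcal E:=\IE(HG)-vg_N\IE G$ satisfies $\|\mathcal E\|_2\le Cw^{-2/5}$. Put $\zeta=z-vg_N$, so that $\operatorname{Im}\zeta\ge1$. Taking expectations in $(z-X/\sqrt w)G=I$ we get
\begin{equation}\label{eq:EG}
\IE G=G_0(I+\mathcal E)\,,\qquad G_0:=\Big(\zeta-\frac{mA}{\sqrt w}\Big)^{-1}=\frac1\zeta\Big(I+\frac m{\sqrt w}AG_0\Big)\,.
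\end{equation}
Because $m\ge1/K$, \eqref{eq:Anorms} gives $\|AG_0\|_1\le C\log w$ and $\|AG_0\|_2\le Cw^{1/4}$. The trace of \eqref{eq:EG} shows $g_N=1/\zeta+O(w^{-2/5})$. As $|z-vg_N-vg|\ge1$,
\[
|g_N-g|\le|(g_N-g)(z-vg_N-vg)|=|vg_N^2-zg_N+1|\le Cw^{-2/5}\,.
\]
Consequently $\|\IE G-gI\|_2\le Cw^{-1/4}$ and $\IE\|D-gI\|_4\le Cw^{-2/5}$. With \eqref{eq:L4}, the second sum in a) is at most $C(w\cdot w^{-6/5}+\|\IE G-gI\|_2^2)$, and a) follows. By H\"older's inequality, \eqref{eq:Anorms} and \eqref{eq:EG},
\[
\IE\,\tau(D^pGD^pA)=g^{2p}\,\tau(AG_0)+O(w^{1/4-2/5})\,.
\]

\emph{Step 4: We show $\tau(AG_0)=\kappa/\zeta+o(1)$, which gives c).} Write $AG_0=\sqrt w\,\varphi(A/\sqrt w)$ with $\varphi(x)=x/(\zeta-mx)$. This function is bounded, has bounded variation, and equals $x/\zeta+O(x^2)$. The parameters $(\zeta,m)$ stay in a compact set. For the block pattern the claim now follows from the rank bound in Step 1.

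For the periodic pattern, $\mu$ has at most $w$ intervals of monotonicity in $[0,\pi]$, so
\[
\tau(AG_0)=\frac{2\sqrt w}\pi\int_0^{\pi/2}\varphi\Big(\frac{\mu(\omega)}{\sqrt w}\Big)\,d\omega+O\Big(\frac{w^{3/2}}N\Big)\,.
\]
Fix $R>1$. On $\omega>R/\sqrt w$ the linear part of $\varphi$ contributes $O(w^{-1/2})$, by the second mean value theorem, and the remainder contributes $O(1/R)$. On the rest substitute $u=\sqrt w\,\omega$ and average over the fast oscillation of $\sin(\sqrt w\,u)$. This gives
\[
\frac2\pi\int_0^R\frac1{2\pi}\int_0^{2\pi}\varphi\Big(\frac{\sin t}u\Big)\,dt\,du+o(1)\,.
\]
Only the even part $mx^2/(\zeta^2-m^2x^2)$ of $\varphi$ contributes, and
\[
\int_0^\infty\frac{m\sin^2t}{\zeta^2u^2-m^2\sin^2t}\,du=-\frac{\mathrm i\pi|\sin t|}{2\zeta}\,.
\]
Letting $R\to\infty$ we obtain $-2\mathrm i/(\pi\zeta)$.

\emph{Step 5: The strict pattern.} Build the strict and the periodic matrix from the same variables. They differ by a matrix of rank at most $w$. So the two resolvents, and hence their diagonal parts, differ by at most $2(w/N)^{1/4}$ in $\|\cdot\|_4$. This transfers a). Since $\|P_N-B_N\|_1\le w^2/N$, the quantity in c) changes by $O((w^2/N)^{1/4})$.
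\end{proof}

\subsection{Proof of Theorem \ref{thm:audible} for positive mean}

We use the statistics $F(z)=\tau\log(z-X/\sqrt w)$ and their expectations $\Psi(\rho,z)=\IE_\rho F(z)$. The next lemma is obtained by a Lindeberg-type interpolation. Let $S=\{2,\ldots,r+2\}$ if $r\ne4$, and $S=\{2,4\}$ if $r=4$. Define
\[
\beta_s=1/s\quad(s\text{ even}),\qquad\beta_s=a^s/s+\kappa-a\quad(s\text{ odd}).
\]
No $\beta_s$ vanishes. Indeed, for odd $s$ it is either non-real or equal to the irrational number $2^{s/2}/s-1$.

\begin{lemma}\label{lem:response}
We have $\IE_\rho|F(z)-\Psi(\rho,z)|^2\le C/(Nw)$. For $\rho,\rho'\in\cK$ put $\Delta_s=c_s(\rho')-c_s(\rho)$ and $v_t=v+t\Delta_2$. Then
\begin{multline*}
\Psi(\rho',z)-\Psi(\rho,z)=-\sum_{s\in S}\delta_s\Delta_s\Big(\beta_s\int_0^1g_{v_t}(z)^s\,dt+o(1)\Big)\\
+O\big(w^{-1/4}|m'-m|\big)+o(\delta_r)\,.
\end{multline*}
\end{lemma}

\begin{proof}
For $e=\{i,j\}$ in the band let $f_e$ denote $F(z)$ as a function of $x_e=x_{ij}$. Then
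\begin{equation}\label{eq:der}
f_e^{(s)}=-\frac{(s-1)!}N\Big(\frac{A_{ij}}{\sqrt w}\Big)^s\tr\big((GE_{ij})^s\big)\,.
\end{equation}
The trace equals $G_{ii}^s$ for $i=j$. For $i\ne j$ it equals
\begin{equation}\label{eq:two}
2\sum_{0\le k\le s/2}\binom s{2k}(G_{ii}G_{jj})^kG_{ij}^{s-2k}\,.
\end{equation}
Setting $x_e=0$ changes $G$ by at most $|H_{ij}|$ in norm. By Efron--Stein the variance is at most
\[
\sum_e\IE|f_e(x_e)-f_e(0)|^2\le\frac C{N^2}\sum_e\big(w^{-1}\IE|G_{ij}|^2+w^{-2}\big)\le\frac C{Nw}\,.
\]

The derivative of $\Psi$ under translation of the law is $-w^{-1/2}\IE\,\tau(GA)=O(w^{-1/4})$, by Lemma~\ref{lem:resolvent}b). So we may assume $m'=m$. Along $\rho_t=(1-t)\rho+t\rho'\in\cK$, Taylor's formula gives
\[
\frac d{dt}\Psi(\rho_t,z)=\sum_{s=2}^{r+2}\frac{\Delta_s}{s!}\sum_e\IE_{\rho_t}f_e^{(s)}(0)+O(w^{-(r+1)/2})\,,
\]
and the error is $o(\delta_r)$.

We claim that replacing $f_e^{(s)}(0)$ by $f_e^{(s)}(x_e)$ changes the inner sum by $O(w^{-1/2}\delta_s)$. For even $s$ this follows at once from \eqref{eq:der}. For odd $s$ expand to second order in $x_e$. The linear term has mean zero. By \eqref{eq:two} the quadratic term carries a factor bounded by $|G_{ij}|+|H_{ij}|$, and $N^{-1}\sum_e\IE(|G_{ij}|+|H_{ij}|)\le C\sqrt w$. The total change is $O(w^{1/2-(s+2)/2}+w^{1-(s+3)/2})$, as claimed.

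For even $s$, \eqref{eq:two} equals $2(G_{ii}G_{jj})^{s/2}+O(|G_{ij}|^2)$. Lemma~\ref{lem:resolvent}a) and $\sum_{i\ne j}A_{ij}\sim Nw$ give
\begin{equation}\label{eq:coeff}
\frac1{s!}\sum_e\IE f_e^{(s)}(x_e)=-\delta_s\big(\beta_sg^s+o(1)\big)\,.
\end{equation}
For $s=2p+1$, \eqref{eq:two} equals $2sG_{ij}(G_{ii}G_{jj})^p+O(|G_{ij}|^3)$. By Lemma~\ref{lem:resolvent}a) the left side of \eqref{eq:coeff} is then
\[
-\delta_s\Big(\IE\,\tau(D^pGD^pA)+(a^s/s-a)g^s+o(1)\Big)\,.
\]
If $r\ne4$, Lemma~\ref{lem:resolvent}c) yields \eqref{eq:coeff} again. If $r=4$, the terms with $s=3,5,6$ are $O(w^{-5/4})=o(\delta_4)$, using Lemma~\ref{lem:resolvent}b). Integration over $t$ finishes the proof.
\end{proof}

The statistic $\tr X^2/\tr A^2$ has mean $m^2+v$ and variance $O((Nw)^{-1})$. Call $\rho'\in\cK$ \emph{compatible} with the observed spectrum if
\[
\big|\tr X^2/\tr A^2-m'^2-v'\big|+\max_{z\in\mathcal Z}|F(z)-\Psi(\rho',z)|<\eta\delta_r\,.
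\]
Let $T_{N,K}$ be the supremum of $c_r(\rho')$ over all compatible laws, or $0$ if there are none. Compatibility with $\rho'$ is an open condition on the spectrum, so $T_{N,K}$ is Borel. By \eqref{eq:noise} the true law is compatible with probability $1-O(\eta^2)$.

Suppose $\rho$ and $\rho'$ are both compatible. Then $|m'-m|\le K|\Delta_2|+o(\delta_r)$. Since $\delta_2=1$, the contribution of the mean in Lemma~\ref{lem:response} can be absorbed into the term $s=2$, and
\[
\sum_{s\in S}\delta_s\Delta_s\Big(\beta_s\int_0^1g_{v_t}(z)^s\,dt+o(1)\Big)=o(\delta_r)\,,\qquad z\in\mathcal Z\,.
\]
We have $\delta_s\to0$ for $s\ge3$, and $g_{v_t}(\mathrm i)^2$ is negative and bounded away from zero. Hence $\Delta_2\to0$, and the integrals may be replaced by $g_v(z)^s$. The $r+1$ numbers $g_v(z)$ are non-zero, and distinct because $z=1/g+vg$. So the Vandermonde-type matrix $(\beta_sg_v(z)^s)_{z,s}$ has a left inverse, bounded uniformly for bounded $v$. It follows that $\delta_s\Delta_s=o(\delta_r)$ for all $s\in S$. In particular $\Delta_r\to0$.

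Thus there are $N_1<N_2<\cdots$ such that $\IP_\rho(|T_{N,K}-c_r(\rho)|>1/K)\le1/K$ for all $N\ge N_K$ and $\rho\in\cK$. Set $T_N=T_{N,K}$ for $N_K\le N<N_{K+1}$. Every law with positive mean and finite moments belongs to $\cK$ for all large $K$. This proves \eqref{eq:iid} for $m>0$, and Theorem~\ref{thm:audible} follows.\qed

\section{Inaudible moments of block band ensembles}\label{sec:inaudible}

From now on the pattern is $Q_N$. We state the comparison theorem and derive the main result from it. We then reduce the comparison theorem to a single block, which is treated in the third subsection with two tools from the Appendix.

\subsection{Comparison with the Gaussian ensemble}

Let $\gamma$ be the standard Gaussian law and let $\eta_1,\eta_2$ be independent with law $\gamma$.

\begin{definition}\label{def:near}
Let $0<\eps<1$. A law is \emph{$\eps$-Gaussian} if it is the law of
\[
\xi=\phi(\eta_1)+\sqrt{1-\sigma^2}\,\eta_2\,,
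\]
where $\phi$ is $\eps$-Lipschitz, $\IE\phi(\eta_1)=0$ and $\sigma^2=\IE\phi(\eta_1)^2$.
\end{definition}

By the Poincar\'e inequality $\sigma\le\eps$. Such a law has mean $0$ and variance $1$, but need not be symmetric.

The group $\cO=O(b)^L$ of block diagonal orthogonal matrices acts on block band matrices by conjugation. Every event defined by the eigenvalues is $\cO$-invariant. So is every event defined by the eigenvalues together with the masses that the spectral projections give to the $L$ intervals.

\begin{theorem}\label{thm:comparison}
There are an absolute constant $\eps_0>0$ and constants $C_j$, $j\ge1$, with the following property. Let $\rho$ be $\eps_0$-Gaussian, and suppose $\int x^sd\rho=\int x^sd\gamma$ whenever $\ell(s)<j$. Then for every block pattern and every $\cO$-invariant Borel set $\mathcal A$ of matrices,
\[
|\IP_\rho(X_N\in\mathcal A)-\IP_\gamma(X_N\in\mathcal A)|^2\le\big(e^{C_jN/w_N^j}-1\big)\,\IP_\gamma(X_N\in\mathcal A)\,.
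\]
\end{theorem}

For $j=1$ the moment condition holds automatically. We are now ready for the main result.

\begin{theorem}\label{thm:main}
For the block pattern with $w_N\to\infty$ and for $r\ge3$, the moment $M_r$ is audible if and only if $w_N^{\ell(r)}/N\to0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:audible} only necessity remains. The monomials are linearly independent on $[-1,1]$. So there is a function $h$ supported there, with $|h|\le1/2$, such that $\int x^sh\,d\gamma=0$ for $0\le s\le r+1$, $s\ne r$, while $\int x^rh\,d\gamma\ne0$. The increasing map $\psi$ that sends $\gamma$ to $(1+h)\gamma$ is the identity outside $[-1,1]$ and is Lipschitz. For small $\sigma>0$ the function $\phi=\sigma\psi$ defines an $\eps_0$-Gaussian law $\rho$.

By the binomial formula the moments of $\rho$ up to order $r+1$ are Gaussian, except for the $r$-th, which is not. Since $\ell(s)<\ell(r)$ implies $s\le r+1$ and $s\ne r$, Theorem~\ref{thm:comparison} applies with $j=\ell(r)$.

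If \eqref{eq:threshold} fails, $N/w^j$ is bounded along a subsequence. Along it, spectral events whose $\IP_\gamma$-probability tends to $0$ also have $\IP_\rho$-probability tending to $0$. An estimator converging to $c_r(\gamma)$ under $\IP_\gamma$ then has the same limit under $\IP_\rho$. This contradicts \eqref{eq:iid}.
\end{proof}

Theorems~\ref{thm:comparison} and \ref{thm:main} give at once:

\begin{corollary}
Consider the block pattern with $w_N\to\infty$.
\begin{itemize}
\item[a)] If $w_N\asymp N^\alpha$ with $\frac1{k+1}\le\alpha<\frac1k$, then exactly the first $k$ of $M_4,M_3,M_6,M_5,\ldots$ are audible.
\item[b)] All central moments are audible if and only if $\log w_N/\log N\to0$.
\item[c)] Let $\rho\ne\gamma$ be $\eps_0$-Gaussian and let $j$ be the lowest level of a moment in which it differs from $\gamma$. The total variation distance between the laws of $\lambda(X_N)$ under $\IP_\rho$ and $\IP_\gamma$ tends to $0$ if $N/w_N^j\to0$, and to $1$ if $N/w_N^j\to\infty$.
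\end{itemize}
\end{corollary}

\begin{remark}\label{rem:open}
We expect Theorem~\ref{thm:main} to hold for strict and periodic patterns too, but we have no proof, as these patterns lack the block symmetry. There is some evidence. For the law $\rho$ just constructed, Lemma~\ref{lem:centred} gives $\IE_\rho t_s-\IE_\gamma t_s=O(\delta_r)$ for every fixed $s$ and every pattern. When $N/w^{\ell(r)}$ is bounded, this does not exceed the order \eqref{eq:noise}.
\end{remark}

\subsection{Reduction to a single block}

Let $\cS$ be the space of real symmetric matrices supported on the pattern, with inner product $\frac12\tr XX'$. The $\xi_{ij}$ in \eqref{eq:X} are orthonormal coordinates on $\cS$. This is where the diagonal value $\sqrt2$ is used. Hence $\IP_\gamma$ is the standard Gaussian measure on $\cS$ and is $\cO$-invariant. Norms of functions will be Gaussian $L^2$-norms, and $\Pi$ denotes averaging over $\cO$, which is an orthogonal projection.

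Decompose $\cS=\bigoplus_e\cS_e$, where $e$ runs over the $L$ diagonal blocks and the $L$ pairs of neighbouring intervals. The density $F=d\IP_\rho/d\IP_\gamma$ factorises as $\prod_eF_e$. For invariant $\mathcal A$,
\[
|\IP_\rho(\mathcal A)-\IP_\gamma(\mathcal A)|^2=\Big|\int_{\mathcal A}(\Pi F-1)\,d\IP_\gamma\Big|^2\le\big(\|\Pi F\|^2-1\big)\,\IP_\gamma(\mathcal A)\,.
\]
With $O$ Haar distributed on $\cO$ we have
\[
\|\Pi F\|^2=\IE\prod_eZ_e(O)\,,\qquad Z_e(O):=\int F_e(X)F_e(O^TXO)\,d\IP_\gamma(X)\ge0\,.
\]
Divide the indices $e$ into four classes: the diagonal blocks, and three matchings of the $L$-cycle. Within each class the $Z_e$ are independent. By H\"older's inequality $\|\Pi F\|^2\le\prod_e(\IE Z_e^4)^{1/4}$. There are $2N/b$ factors, so Theorem~\ref{thm:comparison} follows from
\begin{equation}\label{eq:goal}
\IE Z_e^4\le1+C_jb^{1-j}\,.
\end{equation}

\subsection{The estimate for a single block}

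We represent $\rho$ as a mixture of Gaussians with complex means. Put
\[
y=\phi(\eta_1)+\mathrm i\sigma\eta_2\,.
\]
Then $\IE e^{ty}=e^{-t^2/2}\IE e^{t\xi}$. Therefore $\IE y^s=\IE\,\mathrm{He}_s(\xi)$ for the Hermite polynomials $\mathrm{He}_s$. These contain only the powers $s,s-2,\ldots$, so our assumption gives
\begin{equation}\label{eq:vanish}
\IE y^s=0\qquad\text{for all $s\ge1$ with $\ell(s)<j$, and in particular for $s=1,2$.}
\end{equation}
By Gaussian concentration $\IE|y|^d\le(C\eps\sqrt d)^d$. For small $\eps$ this justifies the interchanges of integrals and series below. Comparing Laplace transforms shows $\frac{d\rho}{d\gamma}(x)=\IE\exp(xy-y^2/2)$.

Fix $e$ and regard the elements of $\cS_e$ as $n\times n$ matrices, with $n=b$ or $n=2b$. Let $\pi_\alpha$ be the projections onto the one or two intervals involved. Let $Y=(Y_1,\ldots,Y_4)$ consist of independent elements of the complexification of $\cS_e$ whose orthonormal coordinates are i.i.d.\ copies of $y$. Write
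\[
\langle Y,Y'\rangle=\tfrac12\sum_{\nu=1}^4\tr\big(Y_\nu\overline{Y'_\nu}\big)\,,\qquad
\chi_Y(X)=\exp\big(\langle Y,X\rangle-\tfrac12\langle Y,\overline Y\rangle\big)\,,\quad X\in\cS_e^4\,.
\]
Then $F_e^{\otimes4}=\IE\chi_Y$, and the $L^2$-product of $\chi_Y$ and $\chi_{Y'}$ is $\exp\langle Y,Y'\rangle$. The group acts on the four matrices simultaneously. With $Y'$ an independent copy of $Y$ and $t\in\{1,2\}$,
\begin{equation}\label{eq:series}
\|\IE\,\Pi\chi_{tY}\|^2=\sum_{d\ge0}t^{2d}a_d\,,\qquad a_d:=\frac1{d!}\,\IE\langle Y,OY'O^T\rangle^d\,.
\end{equation}
For $t=1$ this is $\IE Z_e^4$, and $a_0=1$.

A \emph{word} of length $d$ is a product $W=\pi_{\alpha_1}Y_{\nu_1}\cdots\pi_{\alpha_d}Y_{\nu_d}$. There are at most $8^d$ of them. The next lemma shows how the levels \eqref{eq:level} arise. From here on $C$ denotes absolute constants.

\begin{lemma}\label{lem:walks}
Assume \eqref{eq:vanish}. For words $W_1,\ldots,W_k$ of positive lengths with sum $d$,
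\[
b^{-d/2}\Big|\IE\prod_{i=1}^k\tr W_i\Big|\le(C\eps d^2)^d\,b^{-\Delta/2}\,.
\]
If $k=1$ one may take $\Delta=\max(0,d/3-2)$. If $j\ge2$ one may take $\Delta=\max(j-1,d/3)$.
\end{lemma}

\begin{proof}
Expand in closed walks. There are at most $d^d$ patterns of coincidence among the indices. A pattern with $u$ distinct vertices has at most $(2b)^u$ realisations, each contributing at most $(C\eps\sqrt d)^d$. It suffices to show $d-2u\ge\Delta$ for contributing patterns.

Form the multigraph with one edge for each distinct random variable that occurs, and let $s_i$ be the multiplicities. By \eqref{eq:vanish}, $\ell(s_i)\ge j\ge1$. Consider a component with $p$ edges, $u'$ vertices and $d'$ steps. If all its multiplicities are even, then $u'\le p+1$ gives
\[
d'-2u'\ge\sum(s_i-2)-2\ge\sum(s_i-4)=\sum(\ell(s_i)-1)\,.
\]
Otherwise the component is not a tree. Then $u'\le p$ and $d'-2u'\ge\sum(s_i-2)\ge\sum(\ell(s_i)-1)$. Summing over components,
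\[
d-2u\ge\sum_i(\ell(s_i)-1)\ge0\,.
\]
If $j\ge2$, each summand is at least $\max(j-1,s_i/3)$. If $k=1$, the graph is connected with at most $d/3$ edges, so $u\le d/3+1$.
\end{proof}

This controls $a_d$ only for small $d$. The remaining degrees are handled by the following bound, proved in Subsection~\ref{ssec:uniform}.

\begin{proposition}\label{prop:uniform}
There are absolute constants $\eps_1,C>0$ such that $\IE\|\Pi\chi_Y\|^2\le C$ for all $b$, whenever $y$ is built from a centred $\eps_1$-Lipschitz function $\phi$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
We verify \eqref{eq:goal}, for $\eps_0\le\eps_1/2$ small enough. For $\boldsymbol\nu\in\{1,\ldots,4\}^d$ regard $T_{\boldsymbol\nu}(Y)=Y_{\nu_1}\otimes\cdots\otimes Y_{\nu_d}$ as a vector in $(\mathbb C^n)^{\otimes2d}$. For every real matrix $U$,
\begin{equation}\label{eq:tensor}
\langle Y,UY'U^T\rangle^d=2^{-d}\sum_{\boldsymbol\nu}T_{\boldsymbol\nu}(Y)^T\,U^{\otimes2d}\,\overline{T_{\boldsymbol\nu}(Y')}\,.
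\end{equation}
Thus $a_d$ is a sum of values of the Hermitian form of the projection $\IE\,O^{\otimes2d}$ at the vectors $\IE T_{\boldsymbol\nu}$, divided by $2^dd!$. In particular $a_d\ge0$. Proposition~\ref{prop:uniform} applied to $2Y$, Jensen's inequality and \eqref{eq:series} give
\begin{equation}\label{eq:tail}
a_d\le C4^{-d}\,.
\end{equation}
This proves \eqref{eq:goal} for $j=1$.

Let $j\ge2$. By \eqref{eq:domination} in the Appendix, with $E=\{0\}$, we obtain an upper bound for $a_d$ on replacing $O$ by a block diagonal Gaussian matrix $\Gamma$ with entries of variance $\theta=2\mathrm e/b$. Wick's formula gives $\IE\,\Gamma^{\otimes2d}=\theta^d\sum_\omega\mathbf 1_\omega\mathbf 1_\omega^T$. Here $\omega$ runs over the at most $4^dd!$ pairings of the $2d$ tensor positions with an interval assigned to each pair, and $\mathbf 1_\omega$ is the indicator that paired indices are equal and lie in the assigned interval. Each $\mathbf 1_\omega^TT_{\boldsymbol\nu}$ is a product of traces of words of total length $d$. Lemma~\ref{lem:walks} yields
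\[
a_d\le(Cd^4)^d\,b^{-\max(j-1,\,d/3)}\qquad(d\ge1).
\]
The terms with $1\le d\le6j$ sum to at most $C_jb^{1-j}$. For $6j<d\le j\log b$ and $b$ large in terms of $j$ we have $a_d\le b^{-d/6}$, and these terms sum to $O(b^{-j})$. By \eqref{eq:tail}, so do the terms with $d>j\log b$. Finally, \eqref{eq:tail} covers the finitely many remaining values of $b$.
\end{proof}

\appendix
\section{Integrals over the orthogonal group}

We first show that Haar moments of every degree are dominated by Gaussian ones. This allows us to bound $\|\Pi\chi_Y\|^2$ by a determinant, which we estimate in the second subsection.

\subsection{Domination by Gaussian matrices}

The following inequality can also be read off from the known spectrum of the Weingarten matrix \cite{CM,ZJ}. We include a direct proof.

\begin{lemma}\label{lem:haar}
Let $O$ be Haar distributed on $O(n)$, and let $\Xi$ be an $n\times n$ matrix of independent standard Gaussians. For every $k$, in the sense of quadratic forms,
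\[
0\le\IE\,O^{\otimes k}\le(\mathrm e/n)^{k/2}\,\IE\,\Xi^{\otimes k}\,.
\]
\end{lemma}

\begin{proof}
The matrix $\Pi_k=\IE\,O^{\otimes k}$ is the orthogonal projection onto the invariant tensors. By Gram--Schmidt we may write $\Xi=OT$, with $T$ upper triangular and independent of $O$. The $T_{ii}^2$ are independent $\chi^2$-variables with $n-i+1$ degrees of freedom. The symmetric matrix $\IE\,\Xi^{\otimes k}=\Pi_k\,\IE\,T^{\otimes k}$ thus preserves the invariant tensors and vanishes on their orthogonal complement.

Let $u$ be an invariant eigenvector with eigenvalue $\lambda$. Then $u^T\IE\,T^{\otimes k}=\lambda u^T$. Choose a multi-index in the support of $u$ with the smallest sum of entries, and let $k_i$ be the number of its entries equal to $i$. By triangularity $\lambda=\prod_i\IE\,T_{ii}^{k_i}$. Invariance of $u$ under sign changes makes each $k_i$ even. Invariance under permutations and minimality give $k_1\ge\cdots\ge k_n$. By Jensen's inequality and Chebyshev's sum inequality,
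\[
\lambda\ge\prod_i(n-i+1)^{k_i/2}\ge(n!)^{k/(2n)}\ge(n/\mathrm e)^{k/2}\,.\qedhere
\]
\end{proof}

Suppose $\IR^n=E\oplus\bigoplus_\alpha F_\alpha$ orthogonally, with $\dim F_\alpha\ge b/2$. Let $O=I_E\oplus\bigoplus O_\alpha$ and $\Gamma=I_E\oplus\bigoplus\sqrt\theta\,\Xi_\alpha$, where the $O_\alpha$ and $\Xi_\alpha$ are independent Haar and standard Gaussian matrices on $F_\alpha$, and $\theta=2\mathrm e/b$. Then
\begin{equation}\label{eq:domination}
0\le\IE\,O^{\otimes k}\le\IE\,\Gamma^{\otimes k}\,.
\end{equation}
Indeed, both sides respect the induced decomposition of $(\IR^n)^{\otimes k}$, and on each summand \eqref{eq:domination} is a tensor product of inequalities from Lemma~\ref{lem:haar}.

\subsection{Proof of Proposition \ref{prop:uniform}}\label{ssec:uniform}

A direct use of \eqref{eq:domination} gives a divergent Gaussian integral when some $Y_\nu$ has a large singular value. We therefore rotate only the orthogonal complement of such directions. Let $\phi$ be $\eps$-Lipschitz, with $\eps$ a sufficiently small absolute constant. The constants $C,c$ do not depend on $\eps$.

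\emph{Step 1: Large eigenvalues.} Let $U$ be one of the eight real and imaginary parts of the $Y_\nu$. It is a symmetric matrix with independent centred entries on and above the diagonal. In the Hilbert--Schmidt norm it is a $\sqrt2\,\eps$-Lipschitz function of a standard Gaussian vector. The usual net argument \cite[Section 2.3]{Tao} gives an absolute $C_0$ such that $\IP(\|U\|_{op}\le R/2)\ge1/2$ for $R=C_0\eps\sqrt b$.

The Hilbert--Schmidt distance of $U$ from $\{\|\cdot\|_{op}\le R/2\}$ is $d_U=(\sum_\lambda(|\lambda|-R/2)_+^2)^{1/2}$, where $\lambda$ runs over the eigenvalues of $U$. By Gaussian concentration $\IP(d_U>t)\le e^{-t^2/(4\eps^2)}$. Define
\[
\Omega=\sum_U\sum_{|\lambda|>R}\lambda^2\le4\sum_Ud_U^2\,.
\]
For any given constant $C_1$ and small enough $\eps$ we obtain
\begin{equation}\label{eq:Omega}
\IE e^{C_1\Omega}\le2\,,\quad\IP(\Omega>0)\le8e^{-cb}\,,\quad\IE\|U\|_{op}^{2d}\le(CR)^{2d}\quad(d\le b).
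\end{equation}
Clip the eigenvalues of each $U$ to $[-R,R]$, and call the resulting complex matrices $Y_\nu^\flat$. Then $\|Y_\nu^\flat\|_{op}\le2R$. Clipping is the metric projection onto a convex set, so it is $1$-Lipschitz. For a word $W$ of length $|W|$ let $W^\flat$ be the same word in $Y^\flat$, and put
\[
\Theta^2=\sum_{|W|\ge1}\theta^{|W|}\,|\tr W^\flat|^2\,.
\]

\emph{Step 2: A deterministic bound.} We claim
\begin{equation}\label{eq:deterministic}
\|\Pi\chi_Y\|^2\le\exp(C\Omega+\Theta^2)\,.
\end{equation}
Let $E\subset\IR^n$ be spanned by the images under the $\pi_\alpha$ of all eigenvectors of the matrices $U$ with $|\lambda|>R$. Its dimension $k$ satisfies $kR^2\le2\Omega$. If $k>b/2$, then
\[
\|\Pi\chi_Y\|^2\le\|\chi_Y\|^2=e^{\langle Y,Y\rangle}\le e^{\Omega+8nR^2}\le e^{C\Omega}\,.
\]

Let $k\le b/2$. Put $F=E^\perp$ and $F_\alpha=\pi_\alpha F$, so that $\dim F_\alpha\ge b/2$. Averaging only over the subgroup that fixes $E$ pointwise gives a larger projection than $\Pi$. With $O$ and $\Gamma$ as in \eqref{eq:domination}, expanding the exponential and using \eqref{eq:tensor} therefore gives
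\begin{equation}\label{eq:togauss}
\|\Pi\chi_Y\|^2\le\IE_O\exp\langle Y,OYO^T\rangle\le\IE_\Gamma\exp\langle Y,\Gamma Y\Gamma^T\rangle\,,
\end{equation}
provided $\exp|\langle Y,\Gamma Y\Gamma^T\rangle|$ is integrable.

Let $\mathcal B$ be the space of $n\times n$ matrices that are block diagonal with respect to the $\pi_\alpha$, and $\mathcal B_F\subset\mathcal B$ the subspace supported on $F\times F$. Let $K$ and $K_F$ be the compressions to these spaces of the complex symmetric operator
\[
\Xi\mapsto\theta\sum_\nu Y_\nu^\flat\,\Xi\,\overline{Y_\nu^\flat}\,.
\]
Their norms are at most $q:=16\theta R^2=C\eps^2\le1/2$. Write $\Gamma=I_E\oplus\sqrt\theta\,\Xi$, with $\Xi$ a real standard Gaussian vector in $\mathcal B_F$. The matrices $Y_\nu$ and $Y_\nu^\flat$ differ only in their $E\times E$ corner. Hence
\[
\langle Y,\Gamma Y\Gamma^T\rangle=\tfrac12\sum_\nu\|(Y_\nu)_{EE}\|_{HS}^2+p\cdot\Xi+\tfrac12\,\Xi\cdot K_F\Xi\,,
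\]
where $p\cdot\Xi=\sqrt\theta\sum_\nu\tr\big((Y_\nu^\flat)_{EF}\,\Xi\,(\overline{Y_\nu^\flat})_{FE}\big)$. The first term is at most $C(\Omega+kR^2)\le C\Omega$, and $|p|^2\le256\,\theta R^4k\le C\Omega$. As $q\le1/2$, the integrability needed in \eqref{eq:togauss} holds. Evaluating the Gaussian integral,
\[
\|\Pi\chi_Y\|^2\le e^{C\Omega}\,|\det(1-K_F)|^{-1/2}\le\exp\Big(C\Omega+\sum_{d\ge1}\frac{|\tr K_F^d|}{2d}\Big)\,.
\]
The codimension of $\mathcal B_F$ in $\mathcal B$ is at most $2kb$. So $K-K_F\oplus0$ has rank at most $4kb$ and norm at most $2q$, and $|\tr K^d-\tr K_F^d|\le8kb\,d\,q^d$. Replacing $K_F$ by $K$ thus costs at most $Ckbq\le CkR^2\le C\Omega$ in the exponent. Finally, $K$ is the compression of $\theta\sum_\nu Y_\nu^\flat\otimes\overline{Y_\nu^\flat}$ by the projection $\sum_\alpha\pi_\alpha\otimes\pi_\alpha$, so that
\[
\tr K^d=\theta^d\sum_{|W|=d}|\tr W^\flat|^2\,.
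\]
This proves \eqref{eq:deterministic}.

\emph{Step 3: Exponential moments of $\Theta^2$.} For $|W|=d$ the function $\tr W^\flat$ of $Y$ has Lipschitz constant at most $d(2R)^{d-1}\sqrt n$. So $\theta^{d/2}\tr W^\flat$ is a $(C\eps)^d$-Lipschitz function of the underlying Gaussian vector, and its variance is at most $(C\eps)^{2d}$. Summing over words shows that $\Theta$ is $C\eps$-Lipschitz. We claim that also
\begin{equation}\label{eq:means}
\theta^{d/2}\,|\IE\tr W^\flat|\le(C\eps)^d\,.
\end{equation}
For $d\ge\log b$ this follows from $|\tr W^\flat|\le2b(2R)^d$. For $d<\log b$, \eqref{eq:Omega} and the Cauchy--Schwarz inequality allow us to replace $W^\flat$ by $W$ at the cost $(C\eps)^d\,b\,e^{-cb/2}$. We then apply Lemma~\ref{lem:walks} to a single trace, which needs only $\IE y=\IE y^2=0$. It gives the bound $(C\eps)^d$ for $d\le12$, and $(C\eps d^2b^{-1/12})^d\le(C\eps)^d$ for $12<d<\log b$. This proves \eqref{eq:means}.

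Consequently $\IE\Theta^2\le\sum_{d\ge1}8^d(C\eps)^{2d}\le1$, and Gaussian concentration yields $\IE e^{2\Theta^2}\le C$. The proposition now follows from \eqref{eq:deterministic}, \eqref{eq:Omega} and the Cauchy--Schwarz inequality.\qed

\end{document}
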